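\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
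\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[On a Lipschitz normal form]{On a Lipschitz normal form of set-valued mappings under the relaxed constant rank condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that, under the relaxed constant rank constraint qualification and lower semicontinuity, a local bi-Lipschitz change of variables turns the solution set of a parametric system of equalities and inequalities into a box with Lipschitz side lengths. This gives a complete Lipschitz classification of such set-valued mappings. An example shows that no $C^1$ change of variables can, in general, make the solution sets polyhedral.
\end{abstract}
\maketitle

\section{Introduction}

Constant rank conditions make it possible to analyse the stability of constraint systems at points where the Mangasarian--Fromovitz constraint qualification (MFCQ) fails. They were introduced by Janin \cite{Janin}, were relaxed in \cite{MS,AHSS1,AHSS2}, and are mostly used to obtain multiplier rules and error bounds. This paper is concerned with what they say about the shape of the feasible set and about the way this shape depends on a parameter.

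Let $\HH$ be a real Hilbert space and let $P$ be any subset of a normed space. We consider the set-valued mapping $F:P\rightrightarrows\HH$,
\begin{equation}\label{eq:F}
F(p)=\{x\in\HH\mid h_i(p,x)\le 0,\ i\in I,\ \ h_i(p,x)=0,\ i\in I_0\},
\end{equation}
near a point $(p^0,x^0)$ of its graph $\gr F$. The index sets are finite. On a neighbourhood of this point in $P\times\HH$, the functions $h_i$ are Lipschitz and Fr\'echet differentiable in $x$, and the gradients $\nabla_xh_i$ are jointly continuous.

Bednarczuk, Minchenko and Rutkowski \cite{BMR} proved, for $P=\dom F$, that lower semicontinuity and the relaxed constant rank constraint qualification (RCRCQ) make $F$ R-regular and Lipschitz-like. This carried a theorem on moving polyhedra \cite{BR} over to nonlinear constraints. In finite dimensions, Mehlitz and Minchenko \cite{MM} replaced RCRCQ by the weaker relaxed constant positive linear dependence condition (RCPLD). For systems of equations such results have a simple explanation: by the rank theorem, the equations are linear in suitable coordinates. We ask whether this explanation extends to inequalities. \emph{Is every mapping $F$ covered by \cite{BMR} a moving polyhedron in suitable coordinates?}

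The answer depends on which coordinates are admitted.
\begin{enumerate}
\item For Lipschitz coordinates it is positive, already under RCPLD, and the polyhedron can be taken to be a box. There is a local homeomorphism $(p,x)\mapsto(p,\Phi(p,x))$, bi-Lipschitz in both variables jointly, which takes $F(p)$ to
\begin{equation}\label{eq:box}
\BB(p)=\prod_{k=1}^{\kappa}[-\sigma_k(p),\sigma_k(p)]\times[0,\infty)^{\nu}\times N .
\end{equation}
Here $\nu\in\{0,1\}$, $N$ is a Hilbert space, and $0\le\sigma_1\le\dots\le\sigma_\kappa$ are Lipschitz functions given by an explicit formula (Theorem \ref{thm:main}).
\item The numbers $\kappa,\nu$ and the functions $\sigma_k$, taken up to bounded factors, form a complete system of invariants (Theorem \ref{thm:class}). In particular, $F$ is equivalent to its linearization with a moving right-hand side.
\item For $C^1$ coordinates the answer is negative. Under RCRCQ, a single bilinear term can give $F(p)$ a pattern of faces which no convex polyhedron has (Theorem \ref{thm:pappus}).
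\end{enumerate}

The closest earlier results known to us concern situations in which the dimension of $F(p)$ does not change. Compact feasible sets satisfying MFCQ are Lipschitz manifolds with boundary and keep their topological type under perturbations \cite{GJR}. Under linear independence of the active gradients they also keep their smooth stratification; see \cite[Theorem 2.1]{JHHZ}. Lu \cite{Lu} showed that, in the absence of parameters, a set satisfying the constant rank condition has another description satisfying MFCQ; see \cite{AHSS2,ARS} for extensions. That description converts some inequalities into equations, so it cannot be used for all $p$ at once when $F(p)$ collapses to a lower dimension as $p\to p^0$. The normal form \eqref{eq:box} describes every such collapse, with constants independent of $p$.

The paper is arranged as follows. Section 2 fixes the terminology and removes the equality constraints. In section 3 we describe the projections of $\gr F$ and obtain a criterion of lower semicontinuity. Section 4 contains the normal form, section 5 the classification, and section 6 the counterexample for smooth coordinates. Section 7 gives an application to bilevel programs.

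\section{Basic concepts and definitions}

All notions are understood relative to $P$. The word \emph{locally} means: in some neighbourhood of the base point $(p^0,x^0)$ in $P\times\HH$, or of the corresponding point in other variables. We take $x^0=0$ and discard the inequalities which are inactive at the base point, so that $h_i(p^0,0)=0$ for all $i$. We put
\[
a_i=\nabla_xh_i(p^0,0),\qquad a_J=(a_i)_{i\in J},\qquad s_i=-h_i .
\]
For functions with values in $[0,+\infty]$ we write $f\asymp g$ if locally $c^{-1}g\le f\le cg$ for some constant $c>0$. The minimum of the empty set is $+\infty$. A finite family of vectors is \emph{positively dependent} if it satisfies a nontrivial linear relation with nonnegative coefficients.

\begin{definition}
The mapping $F$ is \emph{lower semicontinuous} (lsc) at $(p^0,x^0)$ if $\dist(x^0,F(p))\to0$ as $p\to p^0$ in $P$. It is \emph{R-regular} at this point if, for some $M>0$, locally $\dist(x,F(p))\le M\rho(p,x)$, where
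\[
\rho(p,x)=\max\{0,\ h_i(p,x)\ (i\in I),\ |h_i(p,x)|\ (i\in I_0)\}.
\]
\end{definition}

\begin{definition}[\cite{MS,BMR,AHSS1,MM}]
The mapping $F$ satisfies \emph{RCRCQ} at $(p^0,x^0)$ if, for every $K\subset I$, the rank of $(\nabla_xh_i(p,x))_{i\in I_0\cup K}$ is locally constant.

It satisfies \emph{RCPLD} if this holds for $K=\emptyset$ and there is $I_0'\subset I_0$ such that $a_{I_0'}$ is a basis of $\spn a_{I_0}$ with the following property. Whenever $K\subset I$ and $a_{I_0'\cup K}$ satisfies a nontrivial linear relation with nonnegative coefficients on $K$, the family $(\nabla_xh_i(p,x))_{i\in I_0'\cup K}$ is locally linearly dependent.
\end{definition}

Each of RCRCQ and MFCQ implies RCPLD.

\begin{definition}
Let $X,X'$ be normed spaces. A \emph{change of variables} is a bi-Lipschitz homeomorphism $(p,x)\mapsto(p,\Phi(p,x))$ between open neighbourhoods of $(p^0,0)$ in $P\times X$ and in $P\times X'$, with $\Phi(p^0,0)=0$. Mappings $F:P\rightrightarrows X$ and $F':P\rightrightarrows X'$ are \emph{Lipschitz equivalent} if, for some change of variables, locally
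\[
x\in F(p)\iff\Phi(p,x)\in F'(p).
\]
\end{definition}

\begin{definition}
A \emph{moving box} in $\HH$ is a mapping \eqref{eq:box} in which $\kappa\ge0$, $\nu\in\{0,1\}$, the space $\R^{\kappa+\nu}\times N$ is isomorphic to $\HH$, and $0\le\sigma_1\le\dots\le\sigma_\kappa$ are Lipschitz near $p^0$ and vanish at $p^0$.
\end{definition}

We now define the data of the box which will correspond to $F$. For $J\subset I$ let $\ell(J)$ be the dimension of the largest linear subspace contained in $\spn a_{I_0}+\cone a_J$. Let
\[
\Gamma=\{d\in\HH\mid\langle a_i,d\rangle\le0,\ i\in I,\ \ \langle a_i,d\rangle=0,\ i\in I_0\}
\]
be the linearized cone at the base point. We put
\begin{equation}\label{eq:kappa}
\kappa=\ell(I),\qquad \nu=0\ \text{ if $\Gamma$ is a linear subspace},\qquad\nu=1\ \text{ otherwise}.
\end{equation}
By polarity, $\kappa$ is the codimension of $\spn\Gamma$. For $x\in F(p)$ and $k\ge1$ let
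\begin{equation}\label{eq:tau}
\tau_k(p,x)=\min\big\{\tau\ge0\mid \ell(\{i\in I\mid s_i(p,x)\le\tau\})\ge k\big\}.
\end{equation}
This is the least tolerance at which the gradients of the almost active constraints generate a cone containing a $k$-dimensional subspace. It is finite exactly when $k\le\kappa$.

We use the inverse function theorem in its standard parametric form. Let $g(p,x)$ take values in a Banach space and be Lipschitz, with $g(p^0,0)=0$. Let $D_xg$ be continuous and $D_xg(p^0,0)$ be an isomorphism. Then $(p,x)\mapsto(p,g(p,x))$ is a change of variables, and its inverse has a continuous derivative in the second variable.

\begin{lemma}\label{lem:rank}
Let $a_K$ be linearly independent and let $\pi$ be the orthogonal projection onto $(\spn a_K)^\perp$. Then $(v,u)=(h_K(p,x),\pi x)$, where $h_K=(h_i)_{i\in K}$, is a change of variables. If $(\nabla_xh_i)_{i\in K\cup\{j\}}$ is locally linearly dependent, then locally $h_j(p,x)=g(p,h_K(p,x))$, where $g$ is Lipschitz and $\nabla_vg$ is continuous.
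\end{lemma}
\begin{proof}
The first assertion is the inverse function theorem. Let $x=\xi(p,v,u)$ be the inverse. The gradients $\nabla_xh_i$, $i\in K$, are locally independent and orthogonal to the range of $D_u\xi$. Since $\nabla_xh_j$ is a combination of them, the derivative of $h_j(p,\xi(p,v,u))$ in $u$ vanishes.
\end{proof}

\begin{proposition}\label{prop:eq}
Let $F$ be lsc and satisfy RCPLD at $(p^0,x^0)$, and let $q=|I_0'|$. Then $F$ is Lipschitz equivalent to $p\mapsto\{0\}^q\times\tilde F(p)$, where $\tilde F$ is a mapping of the form \eqref{eq:F} without equalities which is lsc and satisfies RCPLD. Moreover $\kappa=q+\tilde\kappa$ and $\nu=\tilde\nu$, and at corresponding feasible points $\tau_1=\dots=\tau_q=0$ and $\tau_{q+k}=\tilde\tau_k$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:rank} with $K=I_0'$. For $j\in I_0$ we have locally $h_j=g_j(p,v)$. By lower semicontinuity, each $p$ close to $p^0$ has a feasible point close to $0$, whence $g_j(p,0)=0$. So the equalities are locally equivalent to $v=0$.

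Let $\tilde F$ be defined by the inequalities $\tilde h_i(p,u):=h_i(p,\xi(p,0,u))\le0$, $i\in I$. It is lsc, and its gradients at the base point are $\pi a_i$. Suppose that $(\pi a_i)_{i\in J}$ is positively dependent. By RCPLD, at every point near the base point some nontrivial combination of $\nabla_xh_i$, $i\in J$, lies in the span of $\nabla_xh_i$, $i\in I_0'$. The same combination of the $\nabla_u\tilde h_i$ vanishes, so $\tilde F$ satisfies RCPLD. Finally $\tilde\Gamma=\Gamma$ and $\ell(J)=q+\tilde\ell(J)$, which gives the remaining assertions.
\end{proof}

The next lemma stretches one moving interval onto another, also when both shrink to a point.

\begin{lemma}\label{lem:theta}
Let $w,\omega\ge0$ be Lipschitz functions on a metric space $Z$ with $c^{-1}w\le\omega\le cw$ for some $c>1$. Put
\[
\theta(t,w,\omega)=\begin{cases}t\omega/w,&|t|<w,\\ t+(\omega-w)\sgn t,&|t|\ge w.\end{cases}
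\]
Then $(z,t)\mapsto(z,\theta(t,w(z),\omega(z)))$ is a bi-Lipschitz bijection of $Z\times\R$, and $\omega-|\theta|=\mu\,(w-|t|)$ with a factor $\mu\in[c^{-1},c]$.
\end{lemma}
\begin{proof}
As a function of three real variables, $\theta$ is continuous on the convex set $\{c^{-1}w\le\omega\le cw\}$. Inside each of the three convex pieces $t\le-w$, $|t|\le w$ and $t\ge w$, its partial derivatives are bounded by $c$. Hence $\theta$ is Lipschitz. The inverse of $\theta(\cdot,w,\omega)$ is $\theta(\cdot,\omega,w)$. The factor $\mu$ is $\omega/w$ if $|t|<w$, and $1$ otherwise.
\end{proof}

\section{Criterion of lower semicontinuity}

In this section $I_0=\emptyset$ and $F$ satisfies RCPLD at $(p^0,x^0)$. We eliminate the variables one after another, as in the Fourier--Motzkin method, along directions in general position.

Let $E=\spn a_I$ and $r=\dim E$. For $e_1,\dots,e_r\in E$ and $0\le k\le r$ write
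\[
a_i^k=(\langle a_i,e_1\rangle,\dots,\langle a_i,e_k\rangle)\in\R^k,\qquad E_k=\spn\{e_1,\dots,e_k\}.
\]
If $a_B$ is linearly independent and $|B|=k$, then $\det a_B^k$ is a nonzero polynomial in $(e_1,\dots,e_r)$. We fix $e_1,\dots,e_r$ at which none of these finitely many polynomials vanishes. They form a basis of $E$, and
\begin{equation}\label{eq:generic}
\rank a_J^k=\min\{k,\rank a_J\}\qquad\text{for all }J\subset I,\ 0\le k\le r .
\end{equation}
We write $x=t_1e_1+\dots+t_re_r+u$ with $u\in E^\perp$. The variables left after $k$ eliminations are
\[
z_k=(p,t_{k+1},\dots,t_r,u).
\]

A \emph{circuit} is a minimal set $C\subset I$ for which $a_C$ is positively dependent. We recall two elementary facts. First, the linear relation on a circuit is unique up to a factor, and its coefficients can be taken all positive. Second, every nonnegative relation is a sum of nonnegative relations on circuits. Consequently, the largest subspace of $\cone a_J$ is spanned by those $a_i$ for which $i$ belongs to a circuit contained in $J$.

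Let $\eta_k=(0,\dots,0,1)\in\R^k$. For $1\le k\le r$ define the families of subsets of $I$
\[
\UU_k=\{J\mid\eta_k\in\cone a_J^k\},\quad
\LL_k=\{J\mid-\eta_k\in\cone a_J^k\},\quad
\RR_k=\{J\mid\ell(J)\ge k\},
\]
and put $\UU_{r+1}=\LL_{r+1}=\emptyset$. Each family is closed under taking supersets. The minimal members of $\UU_k$ and of $\LL_k$ will be called \emph{upper} and \emph{lower $k$-bases}.

\begin{lemma}\label{lem:linear}\
\begin{enumerate}
\item[(a)] If $B$ is an upper (lower) $k$-basis, then $a_B^k$ is a basis of $\R^k$ in which all coordinates of $\eta_k$ are positive (negative).
\item[(b)] If $0\le k\le r$ and $a_J^k$ is positively dependent, then $J$ contains a circuit or $J\in\UU_{k+1}\cup\LL_{k+1}$.
\item[(c)] For $1\le k\le r$,
\begin{equation}\label{eq:key}
\UU_k\cap\LL_k=\RR_k\cup\UU_{k+1}\cup\LL_{k+1}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By minimality and Carath\'eodory's theorem, $a_B^k$ is independent and $\eta_k$ (respectively $-\eta_k$) is a combination of it with positive coefficients. Then $a_B$ is independent while $a_B^{k-1}$ is dependent. By \eqref{eq:generic}, $|B|\ge k$.

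(b) We prove the following statement, from which (b) follows by passing to the support of a relation.
\begin{quote}
$(*)$ If $\sum_{i\in J}\lambda_ia_i^k=0$ with all $\lambda_i>0$, then $\sum_{i\in J}\lambda_ia_i=0$ or $J\in\UU_{k+1}\cup\LL_{k+1}$.
\end{quote}
If $\rank a_J\le k$, the families $a_J$ and $a_J^k$ have the same rank, and hence the same linear relations. If $\rank a_J>k$, then $a_J^{k+1}$ spans $\R^{k+1}$, so $\eta_{k+1}=\sum_{i\in J}\mu_ia_i^{k+1}$ for some $\mu$. For a suitable small $\varepsilon$, all the numbers $\lambda_i+\varepsilon\mu_i$ are positive and $\sum_{i\in J}(\lambda_i+\varepsilon\mu_i)a_i^{k+1}$ is a nonzero multiple of $\eta_{k+1}$.

(c) If $J\in\UU_k\cap\LL_k$, then by (a) both $\eta_k$ and $-\eta_k$ are interior points of $\cone a_J^k$. Thus $J\in\UU_k\cap\LL_k$ if and only if $\cone a_J^k=\R^k$.

Suppose this equality holds. Then $-\sum_{i\in J}a_i^k\in\cone a_J^k$, so $(*)$ applies. In its first alternative $\cone a_J$ is a subspace, of dimension at least $k$. Hence $J$ belongs to the right-hand side of \eqref{eq:key}.

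Conversely, if $J\in\RR_k$, then $\cone a_J$ contains a subspace $\spn a_{J'}$ of dimension at least $k$. By \eqref{eq:generic}, $\cone a_J^k\supset\spn a_{J'}^k=\R^k$. If $J$ contains an upper or lower $(k+1)$-basis $B$, then by (a) the family $a_B^k$ spans $\R^k$ and satisfies a relation with positive coefficients. Again $\cone a_J^k=\R^k$.
\end{proof}

\begin{lemma}\label{lem:hadamard}
To every circuit $C$ and every upper or lower $k$-basis $B$ there correspond Lipschitz functions $b_C(p)$ and $\psi_B(z_k)$, vanishing at the base point, such that locally
\begin{align}
b_C(p)&=\sum_{i\in C}\mu_i^C(p,x)\,s_i(p,x),\label{eq:bC}\\
\pm(\psi_B(z_k)-t_k)&=\sum_{i\in B}\mu_i^B(p,x)\,s_i(p,x).\label{eq:psi}
\end{align}
The sign is $+$ for upper and $-$ for lower bases, and all the coefficients $\mu_i^C,\mu_i^B$ lie between two positive constants.
\end{lemma}
\begin{proof}
Let $\sum_{i\in C}\lambda_ia_i=0$ with $\lambda_i>0$, and fix $j\in C$. By RCPLD and Lemma \ref{lem:rank}, $h_j=g(p,v)$ with $v=h_{C\setminus\{j\}}$. At the base point $\partial g/\partial v_i=-\lambda_i/\lambda_j<0$. The formula
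\[
g(p,v)=g(p,0)+\sum_iv_i\int_0^1\frac{\partial g}{\partial v_i}(p,\zeta v)\,d\zeta
\]
gives \eqref{eq:bC} with $b_C(p)=-g(p,0)$.

For a basis $B$ we regard $z_k$ as the parameter. By Lemma \ref{lem:linear}(a) and the inverse function theorem, we can replace $(t_1,\dots,t_k)$ by $v=h_B$. Then $t_k=g(z_k,v)$ for a new function $g$, and at the base point the numbers $\partial g/\partial v_i$ are the coordinates of $\eta_k$ in the basis $a_B^k$. The same integral formula gives \eqref{eq:psi} with $\psi_B(z_k)=g(z_k,0)$.
\end{proof}

The constraint qualification will be used only through the fact that the left-hand side of \eqref{eq:bC} does not depend on $x$.

For $1\le k\le r$ let $\beta_k(z_k)$ be the minimum of $\psi_B(z_k)$ over the upper $k$-bases, and let $\alpha_k(z_k)$ be the maximum over the lower ones. If there is no such basis, we put $\beta_k\equiv+\infty$, respectively $\alpha_k\equiv-\infty$. Define
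\[
d_k(z_{k-1})=\min\{\beta_k(z_k)-t_k,\ t_k-\alpha_k(z_k)\},\qquad d_{r+1}\equiv+\infty .
\]
By Lemma \ref{lem:hadamard}, locally
\begin{equation}\label{eq:nec}
x\in F(p)\ \Longrightarrow\ b_C(p)\ge0\ \text{ for all }C\quad\text{and}\quad d_k(z_{k-1})\ge0\ \text{ for all }k .
\end{equation}
The next lemma shows that these inequalities describe the projections of $\gr F$.

\begin{lemma}\label{lem:lift}
There is $M>0$ such that the following holds locally, for $0\le k\le r$. If $b_C(p)\ge0$ for all circuits $C$ and $d_{k+1}(z_k)\ge0$, then there is $x'\in F(p)\cap(x+E_k)$ with $\|x'-x\|\le M\rho(p,x)$.
\end{lemma}
\begin{proof}
For each $k$ and each nonempty $J$ such that $a_J^k$ is not positively dependent, Gordan's theorem gives a unit vector $q_{k,J}\in E_k$ with $\langle a_i,q_{k,J}\rangle<0$ for $i\in J$. Choose $\gamma>0$ and a neighbourhood $W$ of the base point on which Lemma \ref{lem:hadamard} applies and $\langle\nabla_xh_i,q_{k,J}\rangle\le-2\gamma$ for all such $k,J$ and all $i\in J$.

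Put $R=\rho(p,x)/\gamma$. We may assume $R>0$. Let $\Omega$ be the closed ball in $x+E_k$ with centre $x$ and radius $2R$. It is compact, and $\{p\}\times\Omega\subset W$ when $(p,x)$ is close to the base point. Let $x'$ minimize $\rho(p,\cdot)+\gamma\|\cdot-x\|$ on $\Omega$. Comparison with $x$ gives $\|x'-x\|\le R$.

Suppose that $\rho(p,x')>0$, and let $J=\{i\mid h_i(p,x')=\rho(p,x')\}$. The family $a_J^k$ is positively dependent, since otherwise a short step from $x'$ along $q_{k,J}$ would decrease the minimized function. By Lemma \ref{lem:linear}(b), $J$ contains a circuit $C$ or an upper or lower $(k+1)$-basis. We have $s_i(p,x')<0$ for $i\in J$, and the points $(p,x)$ and $(p,x')$ have the same $z_k$. So Lemma \ref{lem:hadamard} gives $b_C(p)<0$ or $d_{k+1}(z_k)<0$, a contradiction. Thus $x'\in F(p)$, and we can take $M=1/\gamma$.
\end{proof}

\begin{theorem}\label{thm:lsc}
Let $I_0=\emptyset$ and let $F$ satisfy RCPLD at $(p^0,x^0)$. Then the following conditions are equivalent:
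\begin{enumerate}
\item[(a)] $F$ is lsc at $(p^0,x^0)$;
\item[(b)] $b_C(p)\ge0$ for every circuit $C$ and all $p\in P$ close to $p^0$;
\item[(c)] $F$ is R-regular at $(p^0,x^0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:nec}, (a) implies (b). Lemma \ref{lem:lift} with $k=r$ shows that (b) implies (c). Finally, (c) implies (a) because $\rho(p,x^0)\to0$ as $p\to p^0$.
\end{proof}

\begin{remark}
The implication (a)$\Rightarrow$(c) is the result of \cite{BMR,MM} mentioned in the introduction. The functional dependence behind \eqref{eq:bC} was used in \cite{AMS} to derive quasinormality, which yields error bounds by \cite{MT}. What we need below is the sharper information in Lemma \ref{lem:lift} for $k<r$, together with identity \eqref{eq:key}.
\end{remark}

\section{Relaxed constant rank condition and normal form of $F$}

Until Theorem \ref{thm:main} we keep the assumptions of section 3 and suppose in addition that $F$ is lsc at $(p^0,x^0)$. Then all $b_C$ are locally nonnegative. For $1\le k\le\kappa$ put
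\begin{equation}\label{eq:sigma}
\sigma_k(p)=\min_{\mathcal C}\ \max_{C\in\mathcal C}\ b_C(p),
\end{equation}
where $\mathcal C$ runs over the families of circuits whose union $J$ satisfies $\rank a_J\ge k$. These functions are Lipschitz, vanish at $p^0$ and satisfy $0\le\sigma_1\le\dots\le\sigma_\kappa$. For $k>\kappa$ put $\sigma_k\equiv+\infty$.

On $\gr F$ we have $b_C\asymp\max_{i\in C}s_i$ by \eqref{eq:bC}. A set belongs to $\RR_k$ exactly when it contains the union of a family $\mathcal C$ as above. Therefore
\begin{equation}\label{eq:sigmatau}
\sigma_k(p)\asymp\tau_k(p,x)\quad\text{on }\gr F .
\end{equation}
In the next two statements, $\sigma_1,\dots,\sigma_\kappa$ may be any nonnegative Lipschitz functions satisfying \eqref{eq:sigmatau}.

The main step is to determine, up to a bounded factor, the half-length $w_k=(\beta_k-\alpha_k)/2$ of the interval in which $t_k$ may vary.

\begin{lemma}\label{lem:width}
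Let $1\le k\le r$. Locally, $w_k(z_k)\ge0$ if and only if $d_{k+1}(z_k)\ge0$. On the set where these inequalities hold,
\[
w_k(z_k)\asymp\min\{\sigma_k(p),\ d_{k+1}(z_k)\}.
\]
\end{lemma}
\begin{proof}
Suppose that $d_{j+1}(z_j)\ge0$ for some $0\le j\le r$. Apply Lemma \ref{lem:lift} at the point with $t_1=\dots=t_j=0$. It shows that $z_j$ extends to a point of $\gr F$, which tends to the base point when $z_j$ does.

If $w_k(z_k)\ge0$, let $t_k$ be the point of $[\alpha_k(z_k),\beta_k(z_k)]$ nearest to $0$. The resulting $z_{k-1}$ is close to the base point and satisfies $d_k(z_{k-1})\ge0$. Hence it extends to a feasible point, and \eqref{eq:nec} gives $d_{k+1}(z_k)\ge0$.

Now let $d_{k+1}(z_k)\ge0$, and extend $z_k$ to $(p,x)\in\gr F$. By \eqref{eq:nec}, $\alpha_k\le t_k\le\beta_k$, so $w_k\ge0$. For a family $\mathcal A$ of nonempty subsets of $I$ put
\[
m(\mathcal A)=\min_{J\in\mathcal A}\ \max_{i\in J}\ s_i(p,x).
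\]
On families closed under taking supersets, $m$ turns unions into minima and intersections into maxima. By \eqref{eq:psi} and \eqref{eq:sigmatau},
\begin{gather*}
\beta_k-t_k\asymp m(\UU_k),\qquad t_k-\alpha_k\asymp m(\LL_k),\\
d_{k+1}\asymp m(\UU_{k+1}\cup\LL_{k+1}),\qquad\sigma_k\asymp\tau_k=m(\RR_k).
\end{gather*}
Identity \eqref{eq:key} now gives
\[
w_k\asymp m(\UU_k\cap\LL_k)=m(\RR_k\cup\UU_{k+1}\cup\LL_{k+1})\asymp\min\{\sigma_k,d_{k+1}\}.\qedhere
\]
\end{proof}

We first bring $F$ to an intermediate form. Describing a set by Lipschitz graphs over a generic direction and rescaling the intervals between them is a familiar device of Lipschitz geometry; see \cite{Valette}. Lemma \ref{lem:width} is what makes it uniform in $p$ here.

\begin{proposition}\label{prop:Q}
The mapping $F$ is Lipschitz equivalent to $p\mapsto Q_\sigma(p)\times[0,\infty)^\nu\times N$, where $N=\R^{r-\kappa-\nu}\times E^\perp$ and
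\[
Q_\sigma(p)=\{y\in\R^\kappa\mid |y_1|+\dots+|y_k|\le\sigma_k(p),\ k=1,\dots,\kappa\}.
\]
\end{proposition}
\begin{proof}
1) Let $n$ be the largest $k$ with $I\in\UU_k\cup\LL_k$, and let $n=0$ if there is none. Then $d_{n+1}\equiv+\infty$. By \eqref{eq:key}, both $\alpha_k$ and $\beta_k$ are finite for $1\le k<n$. Note that $\nu=0$ exactly when $\kappa=r$.

If $\nu=0$, then \eqref{eq:key} gives $n=r=\kappa$, and $\alpha_k,\beta_k$ are finite for all $1\le k\le n$.

If $\nu=1$, some $a_i$ lies outside the largest subspace $\Lambda$ of $\cone a_I$. By \eqref{eq:generic}, the image of $\Lambda+\R_+a_i$ in $\R^{\kappa+1}$ is a closed half-space, which contains $\eta_{\kappa+1}$ or $-\eta_{\kappa+1}$. So $n>\kappa$. By \eqref{eq:key}, exactly one of $\alpha_n,\beta_n$ is finite.

2) For $k=n,n-1,\dots,1$ we replace $t_k$ by a new variable $y_k$, so that $(z_k,t_k)\mapsto(z_k,y_k)$ is a change of variables. At the same time we define a function $\delta_k$ of $z_{k-1}$ such that locally
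\begin{equation}\label{eq:ind}
\delta_k\ge0\iff d_k\ge0,\qquad\text{and }\ \delta_k\asymp d_k\ \text{ where these hold}.
\end{equation}
We start with $\delta_{n+1}\equiv+\infty$. If $\nu=1$, then $d_n$ equals $\beta_n-t_n$ or $t_n-\alpha_n$, and we put $y_n=\delta_n=d_n$.

In every other step $\alpha_k$ and $\beta_k$ are finite, and
\[
\omega_k=\min\{\sigma_k,\delta_{k+1}\}
\]
is a finite Lipschitz function of $z_k$. By Lemma \ref{lem:width} and \eqref{eq:ind} for $k+1$, the functions $w_k$ and $\omega_k$ are nonnegative at the same points and comparable there. So their positive parts satisfy $w_k^+\asymp\omega_k^+$ on a whole neighbourhood of the base point. Put
\[
t_k'=t_k-\tfrac12(\alpha_k+\beta_k),\qquad y_k=\theta(t_k',w_k^+,\omega_k^+),\qquad\delta_k=\omega_k-|y_k| .
\]
By Lemma \ref{lem:theta} this is a change of variables. We have $d_k=w_k-|t_k'|$. Where $w_k<0$, both $d_k$ and $\delta_k$ are negative. Where $w_k\ge0$, the last assertion of Lemma \ref{lem:theta} applies. This proves \eqref{eq:ind}.

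3) By \eqref{eq:nec} and Lemma \ref{lem:lift} with $k=0$, locally $x\in F(p)$ if and only if $d_1\ge0$, that is, $\delta_1\ge0$. By the recursion $\delta_k=\min\{\sigma_k,\delta_{k+1}\}-|y_k|$, this means that $(y_1,\dots,y_\kappa)\in Q_\sigma(p)$ and, if $\nu=1$, also
\[
y_n-|y_1|-\dots-|y_{n-1}|\ge0 .
\]
In the latter case we take the left-hand side as a new variable in place of $y_n$. This does not affect $y_1,\dots,y_\kappa$, because $n>\kappa$.
\end{proof}

We return to the general system \eqref{eq:F}.

\begin{theorem}\label{thm:main}
Assume that
\begin{enumerate}
\item[1)] $F$ is lsc at $(p^0,x^0)\in\gr F$;
\item[2)] $F$ satisfies RCRCQ, or only RCPLD, at $(p^0,x^0)$.
\end{enumerate}
Then $F$ is Lipschitz equivalent to a moving box \eqref{eq:box} in $\HH$. The numbers $\kappa$ and $\nu$ are given by \eqref{eq:kappa}, and $\sigma_k(p)\asymp\tau_k(p,x)$ on $\gr F$. If $I_0=\emptyset$, the functions $\sigma_k$ can be taken from \eqref{eq:sigma}.
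\end{theorem}
\begin{proof}
By Proposition \ref{prop:eq} we may assume $I_0=\emptyset$, since the equalities contribute sides of length zero. Let $\sigma_k$ be given by \eqref{eq:sigma}. In view of Proposition \ref{prop:Q}, it remains to show that $Q_\sigma$ is Lipschitz equivalent to
\[
F'(p)=\{x\in\R^\kappa\mid x_j-\sigma_j(p)\le0,\ -x_j-\sigma_j(p)\le0,\ j=1,\dots,\kappa\}.
\]
This is again a system of the form \eqref{eq:F}. Its gradients are constant and $0\in F'(p)$, so it satisfies 1) and 2). Its numbers are $r'=\kappa'=\kappa$ and $\nu'=0$. For $x\in F'(p)$, the number $\tau_k'(p,x)$ is the $k$-th smallest of the numbers $\sigma_j(p)+|x_j|$, and so lies between $\sigma_k(p)$ and $2\sigma_k(p)$. Thus Proposition \ref{prop:Q} applies to $F'$ with the same functions $\sigma_k$, and gives the required equivalence.
\end{proof}

\begin{remark}
A moving box is Lipschitz continuous in the Hausdorff metric, and changes of variables preserve the Lipschitz-like property. So Theorem \ref{thm:main} contains the Lipschitz-likeness of $F$ obtained in \cite{BMR,MM} under assumptions 1) and 2). Conversely, every moving box is given by a system satisfying these assumptions, so the list of normal forms cannot be shortened.
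\end{remark}

\begin{example}
Let $P=[0,\infty)^2$, $p^0=0$ and
\[
F(p)=\{x\in\R^2\mid x_1\ge0,\ x_2\ge0,\ x_1+x_2+x_1x_2\le p_1,\ x_1\le p_2\}.
\]
Both assumptions hold. Depending on $p$, the set $F(p)$ is a curved triangle, a curved quadrilateral, a segment or a point. The circuits are $\{1,2,3\}$ and $\{1,4\}$, and we can take $b_C=p_1$ and $b_C=p_2$ for them. Hence a single change of variables takes all these sets to the rectangles with $\sigma_1=\min\{p_1,p_2\}$ and $\sigma_2=p_1$.
\end{example}

The next example shows that the normal form is strictly stronger than R-regularity.

\begin{example}
Let $P=[0,\infty)$, $p^0=0$ and
\[
F(p)=\{x\in\R^2\mid -p\le x_1\le p,\ 0\le x_2\le x_1^2\}.
\]
Moving first $x_1$ and then $x_2$ to the nearest admissible value shows that $F$ is R-regular at the origin. The four gradients have constant rank $2$, so the condition CRSC of \cite{AHSS2} also holds there, jointly in $(p,x)$. For $p>0$, however, $F(p)$ consists of two planar regions which touch only at $x=0$. It is not homeomorphic to a box near that point, so $F$ is not equivalent to a moving box.
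\end{example}

\section{Lipschitz classification}

\begin{theorem}\label{thm:class}
Two moving boxes $\BB$ and $\BB'$ in $\HH$ are Lipschitz equivalent if and only if $\kappa=\kappa'$, $\nu=\nu'$ and $\sigma_k\asymp\sigma_k'$ for $k=1,\dots,\kappa$.
\end{theorem}
\begin{proof}
Sufficiency follows by applying Lemma \ref{lem:theta} to each of the first $\kappa$ coordinates. To prove necessity we use the homology of the complements, since $N$ may be infinite-dimensional.

1) Equip $\R^{\kappa+\nu}\times N$ with the maximum norm. An open ball $U(c,\varepsilon)$ is then a product of open intervals and a ball of $N$. Write $H_k(U|A)$ for the singular homology group $H_k(U,U\setminus A;\mathbb Q)$.

Let $U$ be a bounded open interval and $A$ a closed interval, a point or a closed half-line. Then $H_*(U|A)$ is $\mathbb Q$ in degree $0$ if $U\subset A$, is $\mathbb Q$ in degree $1$ if $A\subset U$, and is zero otherwise. Put $\sigma_0=0$ and $\sigma_{\kappa+1}=+\infty$. The K\"unneth formula gives the following two facts for any moving box.
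\begin{enumerate}
\item[(i)] If $H_k(U(c,\varepsilon)|\BB(p))\ne0$, then $k$ sides of $\BB(p)$ lie inside the corresponding sides of the ball. Hence $k\le\kappa$ and $\sigma_k(p)<\varepsilon$.
\item[(ii)] Let $0\le k\le\kappa$ and $\sigma_k(p)<\varepsilon<\varepsilon'\le\sigma_{k+1}(p)$. Let $c$ have the coordinate $\varepsilon'$ on the half-line, if there is one, and all other coordinates zero. Then the inclusion of $U(c,\varepsilon)$ in $U(c,\varepsilon')$ induces an isomorphism between nonzero groups $H_k(\,\cdot\,|\BB(p))$.
\end{enumerate}

2) Let $\Phi$ be an equivalence of $\BB$ with $\BB'$, with bi-Lipschitz constant $L>1$. Let $p$ be close to $p^0$, let $\varepsilon$ be small, and suppose that
\begin{equation}\label{eq:gap}
\sigma_k(p)<\varepsilon,\qquad L^2\varepsilon\le\sigma_{k+1}(p).
\end{equation}
Take $c$ as in (ii) with $\varepsilon'=L^2\varepsilon$, and let $c'=\Phi(p,c)$. The map $\Phi(p,\cdot)$ sends $U(c,\varepsilon)$ into $U(c',L\varepsilon)$, and its inverse sends the latter ball into $U(c,L^2\varepsilon)$. So the isomorphism in (ii) factors through $H_k(U(c',L\varepsilon)|\BB'(p))$, and this group is nonzero. By (i), $k\le\kappa'$ and $\sigma_k'(p)<L\varepsilon$.

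3) Taking $k=\kappa$ and letting $\varepsilon\downarrow\sigma_\kappa(p)$, we get $\kappa\le\kappa'$ and $\sigma_\kappa'\le L\sigma_\kappa$. Now let $1\le k<\kappa$, and suppose that $\sigma_{k+1}'\le L_{k+1}\sigma_{k+1}$ for some constant $L_{k+1}$. If $\sigma_{k+1}(p)>L^2\sigma_k(p)$, we can let $\varepsilon\downarrow\sigma_k(p)$ in \eqref{eq:gap}, which gives $\sigma_k'(p)\le L\sigma_k(p)$. Otherwise
\[
\sigma_k'(p)\le\sigma_{k+1}'(p)\le L_{k+1}L^2\sigma_k(p).
\]
By descending induction and symmetry, $\kappa=\kappa'$ and $\sigma_k\asymp\sigma_k'$ for all $k$.

Finally, suppose that $\nu=0$ and $\nu'=1$. Apply 2) with $p=p^0$ and $k=\kappa$. Then $c=0$ and $c'=0$. But $H_*(U(0,L\varepsilon)|\BB'(p^0))=0$ because of the half-line factor, a contradiction.
\end{proof}

Theorems \ref{thm:main} and \ref{thm:class} have the following consequences.

\begin{corollary}\label{cor:cons}
Let $F$ satisfy the assumptions of Theorem \ref{thm:main}.
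\begin{enumerate}
\item[(a)] There is a Lipschitz local selection $x(p)\in F(p)$ with $x(p^0)=x^0$. For every such selection, $F$ is Lipschitz equivalent to the moving polyhedron with fixed normals
\[
p\mapsto\{y\in\HH\mid h_i(p,x(p))+\langle a_i,y\rangle\le0,\ i\in I,\ \ \langle a_i,y\rangle=0,\ i\in I_0\}.
\]
\item[(b)] Let $\HH=\R^D$. For $p$ close to $p^0$, the part of $F(p)$ in a fixed small open ball around $x^0$ is a Lipschitz manifold, possibly with boundary, of dimension $D(p)=D-\#\{k\mid\sigma_k(p)=0\}$. The mapping $F$ is Lipschitz equivalent to the constant mapping $p\mapsto F(p^0)$ if and only if $D(p)=D(p^0)$ for all $p$ close to $p^0$.
\item[(c)] Let $\HH=\R^D$. Uniformly in $(p,x)\in\gr F$ close to $(p^0,x^0)$ and in small $\varepsilon>0$, the $D(p)$-dimensional Hausdorff measure of $\{x'\in F(p)\mid\|x'-x\|<\varepsilon\}$ is comparable to
\[
\varepsilon^{D-\kappa}\prod_{k\le\kappa,\ \sigma_k(p)>0}\min\{\varepsilon,\sigma_k(p)\}.
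\]
\end{enumerate}
\end{corollary}
\begin{proof}
(a) The equation $\Phi(p,x(p))=0$ defines a selection. For any selection as in the statement, the linear system satisfies the assumptions of Theorem \ref{thm:main} and has the same $\kappa$ and $\nu$ as $F$. Its numbers \eqref{eq:tau} at $(p,0)$ are $\tau_k(p,x(p))$. So the two boxes have comparable sides.

(b) The first assertion holds for $\BB(p)$. The map $\Phi(p^0,\cdot)$ makes the constant mapping equivalent to the box with all $\sigma_k\equiv0$. Now apply Theorem \ref{thm:class}.

(c) The estimate holds for $\BB(p)$, and it is preserved by maps with a common bi-Lipschitz constant.
\end{proof}

\begin{remark}
Under MFCQ we have $\kappa=|I_0|$ and all $\sigma_k$ vanish. Then (b) is a local form of the stability theorem of \cite{GJR}. In general, (b) says that under RCPLD and lower semicontinuity a jump of dimension is the only obstruction to such stability.
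\end{remark}

\section{Nonexistence of a smooth normal form}

The change of variables in Theorem \ref{thm:main} does not preserve faces. We show that this cannot be avoided, even if all convex polyhedra are admitted in place of boxes. The construction uses the classical idea of encoding a projective incidence theorem in a Gale diagram; see \cite{Sturmfels}. The point here is that one incidence can be broken by a nonlinear term without changing any rank.

We need the following result (\cite[Theorem 1]{MS}; see also \cite[section 2]{BMR}). If $\HH=\R^D$ and RCRCQ holds at $(p^0,x^0)$, then at all nearby points of $\gr F$ the contingent cone $T(F(p),x)$ coincides with the linearized cone of the constraints active at $(p,x)$.

\begin{theorem}\label{thm:pappus}
There are $v_1,\dots,v_{17}\in\R^3$ and $c_1,\dots,c_{17}\ge1$ such that the mapping
\[
F(p)=\Big\{x\in\R^{17}\ \Big|\ x\ge0,\ \ \sum_jx_jv_j+x_1x_2v_9=0,\ \ \sum_jc_jx_j=p\Big\},\qquad p\ge0,
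\]
is lsc and satisfies RCRCQ at $(0,0)$, and the following holds for all small $p>0$.
\begin{enumerate}
\item[(a)] No system of affine inequalities $g_j(y)\ge0$, $j=1,\dots,17$, on an affine space has the same family of active index sets as $F(p)$.
\item[(b)] No $C^1$ diffeomorphism defined on a neighbourhood of $F(p)$ maps $F(p)$ onto a convex polyhedron.
\end{enumerate}
\end{theorem}
\begin{proof}
1) \emph{Construction.} We start with a Pappus configuration:
\[
\begin{array}{lll}
v_1=(1,0,0),&v_2=(0,1,0),&v_3=(-1,-1,0),\\
v_4=(0,-1,-1),&v_5=(-1,0,-1),&v_6=(-1,-1,-2),\\
v_7=(1,-1,2),&v_8=(-1,1,2),&v_9=(0,0,1).
\end{array}
\]
No two of these vectors are parallel. The linearly dependent triples containing the index $1$ or $2$ are $\{1,2,3\}$ and the four triples in the relations
\begin{equation}\label{eq:pos}
v_1+v_5+v_9=v_2+v_4+v_9=2v_1+v_6+v_8=2v_2+v_6+v_7=0 .
\end{equation}
Moreover,
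\[
v_6=v_4+v_5,\qquad4v_9=v_7+v_8,\qquad v_3=2v_4+v_8=2v_5+v_7 .
\]
So $v_k$ is a positive combination of $v_i$ and $v_j$ for each of the triples
\begin{equation}\label{eq:mixed}
(i,j,k)=(4,5,6),\ (7,8,9),\ (4,8,3),\ (5,7,3).
\end{equation}
For each triple in \eqref{eq:mixed} we add two vectors $v_l=-(v_i+\zeta_lv_k)$ and $v_{l'}=-(v_j+\zeta_{l'}v_k)$ with rational $\zeta_l,\zeta_{l'}>0$. Then each of the triples
\begin{equation}\label{eq:new}
\{l,i,k\},\qquad\{l,i,j\},\qquad\{l',j,k\}
\end{equation}
carries a linear relation with positive coefficients, unique up to a factor.

The planes of the triples \eqref{eq:mixed} contain neither $v_1$ nor $v_2$. Hence the eight new vectors can be chosen one after another so that each avoids all planes spanned by $v_1$ or $v_2$ and an earlier vector. As a result, no two of the $17$ vectors are parallel, and a plane containing $v_1$ or $v_2$ contains at most three of them. Finally, choose $c_1,\dots,c_{17}\ge1$ linearly independent over $\mathbb Q$.

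2) \emph{The assumptions.} By \eqref{eq:pos}, $F(p)\ne\emptyset$ for $p\ge0$. Also $F(p)\subset[0,p]^{17}$, so $F$ is lsc at $(0,0)$.

Since the inequalities are $x_j\ge0$, RCRCQ means that every set $J$ of columns of the $4\times17$ Jacobian of the equalities has locally constant rank. At $x=0$ these columns are $(v_j,c_j)$, $j\in J$. If $v_J$ is dependent, it satisfies a rational relation, which the numbers $c_j$ do not satisfy. So the rank at $x=0$ is $\min\{|J|,1+\rank v_J\}$. If $J$ contains $1$ or $2$, this equals $\min\{|J|,4\}$ by step 1). Such a rank is maximal, and hence locally constant. If $J$ contains neither $1$ nor $2$, the columns do not depend on $x$.

3) \emph{Minimal supports.} Let $0<p<1$ and consider the supports $\{j\mid x_j>0\}$ of the points $x\in F(p)$. None of the triples in \eqref{eq:pos} and \eqref{eq:new} contains both $1$ and $2$. The bilinear term therefore vanishes on them, and each is a minimal support.

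A point supported in $\{1,2,3,6\}$ satisfies the vector equation exactly when
\[
x_1=x_2=t,\qquad x_3=t-t^2/2,\qquad x_6=t^2/2
\]
for some $t$. The equation $\sum_jc_jx_j=p$ has a solution $t\in(0,1)$ by continuity, and every feasible $t$ lies in $(0,1)$. So $\{1,2,3,6\}$ is a minimal support as well.

4) \emph{Proof of \textup{(a)}.} Suppose that $g=(g_1,\dots,g_{17})$ is an affine map on $Y$ whose nonnegative values have the same supports as the points of $F(p)$. Let $X=\spn g(Y)$, and let $u_j$ be the image of the $j$-th unit vector in $\R^{17}/X$. The linear relations among the $u_j$ are the elements of $X$.

We claim that $u_J$ is a minimal linearly dependent family whenever $J$ is a minimal support. Let $g(y)\ge0$ have support $J$. Suppose that $X$ contains a vector supported in $J$ and not proportional to $g(y)$. Since $X=\R g(y)+(g(Y)-g(y))$, the affine space $g(Y)$ then contains a line through $g(y)$ consisting of vectors supported in $J$. Moving along this line until a first coordinate in $J$ vanishes, we obtain a smaller support. This is impossible, and the claim follows.

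By step 3), the vectors $u_1,u_2,u_3$ are independent. Regard $u_1,\dots,u_9$ as points $1,\dots,9$ of a projective space. Each triple in \eqref{eq:pos} consists of three distinct collinear points. By \eqref{eq:new}, so does each triple in \eqref{eq:mixed}. Thus we have the eight lines
\[
456,\quad789,\qquad159,\quad168,\qquad249,\quad267,\qquad348,\quad357 .
\]
The lines $348$ and $357$ meet, so they lie in a plane, and this plane contains all nine points.

Suppose that one of the points $4,\dots,9$ lies on both lines $456$ and $789$. By the symmetry of the eight lines we may assume it is $4$. Then $3$, and consequently $5$, lies on $789$. So $456$ and $789$ coincide and all nine points are collinear, contrary to the independence of $u_1,u_2,u_3$. Hence there is no such point, and Pappus's theorem applies to the lines $456$ and $789$. It shows that $1,2,3$ are collinear, which is again a contradiction.

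5) \emph{Proof of \textup{(b)}.} Let $F_j(p)=\{x\in F(p)\mid x_j=0\}$. With $x_j=0$ taken as an equality, $F_j$ satisfies RCRCQ at $(0,0)$. It is lsc, because one of the triples $\{1,5,9\}$, $\{2,6,7\}$ avoids $j$. For small $p$, Theorem \ref{thm:main} maps $F_j(p)$ homeomorphically onto a nonempty compact and relatively open subset of a box, that is, onto the whole box. So $F_j(p)$ is connected.

Suppose that a $C^1$ diffeomorphism maps $F(p)$ onto a polyhedron $Q$, necessarily bounded. Let $Z_j$ be the image of $F_j(p)$. By the result on contingent cones quoted above, $T(F_j(p),x)$ is a face of $T(F(p),x)$ for all $x\in F_j(p)$. Therefore
\begin{equation}\label{eq:face}
T(Z_j,y)\ \text{ is a face of }\ T(Q,y)\quad\text{for all }y\in Z_j .
\end{equation}
We show that $Z_j$ is a face of $Q$.

Let $G$ be maximal among the faces of $Q$ whose relative interior meets $Z_j$. By maximality, $Z_j$ is contained in $G$ near each point of $\ri G$. Suppose $G\not\subset Z_j$. Take $y'\in G\setminus Z_j$ close to a boundary point of $Z_j\cap\ri G$ in $\ri G$, and let $y$ be a point of $Z_j\cap G$ nearest to $y'$. Then $y\in\ri G$ and $y'-y\notin T(Z_j,y)$. But $y'-y$ belongs to the lineality space of $T(Q,y)$, which is contained in every nonempty face. This contradicts \eqref{eq:face}.

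So $Z_j$ is the union of such maximal faces $G$. They are pairwise disjoint. Indeed, at a common point $y$ the cone $T(Z_j,y)$ would be a union of at least two mutually incomparable faces of $T(Q,y)$, and such a union is not a face. Since $Z_j$ is connected, it is a single face.

Each $Z_j$ is a proper face, because $j$ belongs to some support. At a point of $F(p)$ with all coordinates positive the contingent cone is a subspace, so such a point is mapped into $\ri Q$. Hence every facet of $Q$ is one of the $Z_j$. Choose affine functions $g_j$ on the affine hull of $Q$ which are nonnegative on $Q$ and vanish there exactly on $Z_j$. The inequalities $g_j\ge0$ define $Q$ and have the same active index sets as $F(p)$. This contradicts (a).
\end{proof}

Since $F(p)$ shrinks to $0$ as $p\downarrow0$, part (b) excludes every local change of variables which is a $C^1$ diffeomorphism in $x$ and makes the values of $F$ polyhedral.

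\section{Application to bilevel programming}

Consider the problem
\begin{equation}\tag{BLPP}\label{BLPP}
\begin{array}{ll}
\text{minimize}&G(p,x)\\
\text{subject to}&p\in P,\quad x\in S(p):=\arg\min\{f(p,x)\mid x\in F(p)\},
\end{array}
\end{equation}
where $G$ is locally Lipschitz and $f$ satisfies the same assumptions as the functions $h_i$. Let $\varphi(p)$ be the optimal value of the lower-level problem. The mapping $S$ is obtained by adding to \eqref{eq:F} the inequality $h_0(p,x):=f(p,x)-\varphi(p)\le0$. The enlarged system never satisfies MFCQ. It may satisfy RCPLD, as it does for linear programs with a parametric right-hand side. In \cite{BMR,MM}, R-regularity of this system is used to penalize the constraint $h_0\le0$. The normal form allows one to replace the whole system by bounds on the variables.

\begin{theorem}
Let $(p^0,x^0)$ be feasible for \eqref{BLPP}. Assume that
\begin{enumerate}
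\item[1)] $\varphi$ is Lipschitz near $p^0$ and $S$ is lsc at $(p^0,x^0)$;
\item[2)] the enlarged system satisfies RCPLD at $(p^0,x^0)$.
\end{enumerate}
Then there are a moving box $\BB$ and a change of variables $x=\Psi(p,y)$ under which the feasible points and the local solutions of \eqref{BLPP} near $(p^0,x^0)$ correspond one-to-one to those of the one-level Lipschitz problem
\[
\begin{array}{ll}
\text{minimize}&G(p,\Psi(p,y))\\
\text{subject to}&p\in P,\quad y\in\BB(p)
\end{array}
\]
near $(p^0,0)$. If $\HH$ is finite-dimensional, then $\BB$ can be taken independent of $p$ if and only if the dimension of $S(p)$ near $x^0$ is constant for $p$ close to $p^0$.
\end{theorem}
\begin{proof}
By 1), the function $h_0$ is Lipschitz, and $\nabla_xh_0=\nabla_xf$ is continuous. No differentiability in $p$ is required in Theorem \ref{thm:main}, so it applies to $S$. Let $\Psi$ be the inverse of the resulting change of variables. It gives a local homeomorphism between the two feasible sets which preserves the values of the objective. The last assertion is Corollary \ref{cor:cons}(b).
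\end{proof}

\end{document}
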